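\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,tcolorbox,hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=1mm,right=1mm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HB}{\texttt{HB}}
\newcommand{\HBr}{\texttt{HB}$r$}

\title{Only on Quadratics: Rigidity of Polyak's Heavy-Ball\\ on the Line, and its Failure on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's Heavy-ball method with increasing momentum converges globally at the rate $O(1/k^2)$ on convex quadratics. Orvieto derived this from an invariant of the St\"ormer--Verlet integrator and proposed to extend the argument to other objectives. Worst-case counterexamples have since been found, each designed against given parameters. We prove a converse to Orvieto's theorem. Among analytic, smooth, strongly convex functions on the line with integrable third derivative, \emph{every} non-quadratic function is a counterexample: for arbitrarily small step-sizes, Heavy-ball started from rest at suitable points does not converge. Unless the potential is isochronous, this happens for all small step-sizes outside a countable set. The proof detects a broken resonance at infinite energy, carries it to finite energy by analytic continuation, and shows that it traps a trajectory. The same mechanism defeats Heavy-ball on logistic regression. In one dimension and without regularization, there are unbounded trajectories for every step-size. With ridge regularization, for every data set in every dimension, there are arbitrarily small step-sizes at which a cycle attracts an open set of initial states.
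\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient and minimum value $f^*$. The Heavy-ball method of Polyak~\cite{polyak} is the iteration
\begin{equation*}\tag{\HB}
q_{k+1}=q_k+\beta_k(q_k-q_{k-1})-\eta_k\nabla f(q_k),\qquad k\ge1 .
\end{equation*}
It \emph{starts from rest at $x$} if $q_0=q_1=x$. We always assume that $\beta_k>0$ for $k\ge2$, so that these steps are invertible.

\subsection{Acceleration on quadratics}
Nesterov's method~\cite{nesterov} uses the momentum $\beta_k=\frac{k-1}{k+2}$ and evaluates the gradient at an extrapolated point. For every step-size $h^2\le1/L$ and every starting point, it gives $f(q_k)-f^*=O(1/k^2)$.

On quadratics the extrapolation can be dropped. Building on Flammarion and Bach~\cite{fb}, Orvieto~\cite{orvieto} considered \HB{} with
\begin{equation*}\tag{\HBr}
\beta_k=\frac{k-1}{k+r-1},\qquad \eta_k=h^2\,\frac{k+\frac{r-2}{2}}{k+r-1}.
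\end{equation*}
Theorem~1 of~\cite{orvieto} states that, if $f$ is a convex quadratic with a minimizer, $r\ge2$ and $h^2<4/L$, then $f(q_k)-f^*=O(1/k^2)$ from every initialization. As $k\to\infty$, the iteration becomes the St\"ormer--Verlet integrator for $\ddot q=-\nabla f(q)$. On quadratics this integrator conserves a modified energy exactly, and that invariant yields a Lyapunov function. The stated aim of~\cite{orvieto} was to open a path towards non-quadratic objectives.

\subsection{Designed counterexamples and given objectives}
We now know that no such theorem covers all smooth convex functions. After the cycle found by Lessard, Recht and Packard~\cite{lrp}, Goujaud, Taylor and Dieuleveut~\cite{gtd} ruled out worst-case acceleration for every constant tuning. Ma and Zhang~\cite{mz} proved a lower bound for all predetermined schedules with nonnegative step-sizes and momenta in $[0,1)$.

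In these results the parameters come first, and a function is then built to defeat them. In practice the function comes first, and one may take the step-size as small as one likes. This leaves two questions.
\begin{center}
\textit{On which objectives does Heavy-ball with increasing momentum\\ converge globally once the step-size is small enough?\\ Is logistic regression one of them?}
\end{center}
For an analytic objective, the St\"ormer--Verlet method conserves a modified energy on bounded sets up to errors that are exponentially small in $1/h$~\cite[Ch.~IX]{hlw}. But the friction $1-\beta_k$ tends to zero, so even these errors may win in the end. The difficulty is to show, for an arbitrary given function, that they do not vanish.

\subsection{Contributions}
\begin{enumerate}[leftmargin=0.55cm]
\item In Section~\ref{sec:closed} we show that, on the line, every state can be made $N$-periodic by adjusting the step-size and the friction. If the required friction is always zero, then $f$ is quadratic. This already produces Heavy-ball cycles on every non-quadratic strongly convex $C^2$ function whose curvature has finite limits at $\pm\infty$.
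\item In Section~\ref{sec:main} we prove our main result, Theorem~\ref{thm:main}. For analytic strongly convex functions on the line with integrable third derivative, \HBr{} converges from every starting point for all small step-sizes \emph{if and only if $f$ is quadratic}.
\item In Section~\ref{sec:logistic} we turn to logistic regression. Without regularization, in one dimension and for \emph{every} step-size, some trajectories from rest satisfy $\limsup f(q_k)/k>0$ (Theorem~\ref{thm:div}). With ridge regularization, attracting cycles exist for \emph{every data set in every dimension} (Theorem~\ref{thm:ridge}).
\end{enumerate}

\paragraph{Recent related works.}
Worst-case non-acceleration for constant parameters has been extended to dimension one~\cite{foto,liu}, again with functions chosen after the parameters. On the positive side, \HB{} converges when the step-size is small compared with the friction~\cite{gfj}. Randomized schedules are studied in~\cite{hz}, and Verlet energies give an $O((L/\mu)^{3/4})$ halving time for $\mu$-strongly convex functions with Lipschitz Hessian~\cite{verlet}. Our results do not conflict with guarantees whose parameters depend on the initial distance to the solution. They show that, for \HBr, such a dependence cannot be removed.

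Several ideas below come from Hamiltonian dynamics. We use the classical curve of radially moved points from the Poincar\'e--Birkhoff theory~\cite{birkhoff}, and a shooting argument in the spirit of Wa\.zewski~\cite{waz}. The phenomenon itself is capture into resonance~\cite{neishtadt}. Section~\ref{sec:ridge} borrows from Clarke's dual action principle and Krein's stability theory~\cite{ekeland}. The closest rigidity result we know is due to Arnaud, Massetti and Sorrentino~\cite{ams}, who use analytic dependence on a parameter to show that periodic tori are fragile in families of twist maps with periodic potentials. For one fixed step-size, non-quadratic integrable Verlet maps do exist~\cite{suris}.

\section{From closed orbits of oscillators to quadratic potentials}\label{sec:closed}
In this section we assume
\begin{equation}\label{eq:A}
f\in C^2(\R),\qquad 0<\mu\le f''\le L,\qquad \lambda_\pm:=\lim_{q\to\pm\infty}f''(q)\ \text{ exist},
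\end{equation}
and normalize $f(0)=f'(0)=0$. Write $z=(q,p)$ and $H(z)=p^2/2+f(q)$. Let $\varphi_t$ be the flow of $\dot q=p$, $\dot p=-f'(q)$, and let $T(E)$ be its period at energy $E>0$. The \emph{angle} $\theta(z)\in\R/\Z$ is the time elapsed since the orbit crossed $\{q=0,p>0\}$, divided by the period.

In the variable $p_k=(q_k-q_{k-1})/h-\frac h2f'(q_k)$, one step of \HB{} with $\beta=1-\gamma h$ and $\eta=h^2$ is the map $S_{h,\gamma}:(q,p)\mapsto(q^+,p^+)$ given by
\[
\bar p=(1-\gamma h)\bigl(p+\tfrac h2f'(q)\bigr)-hf'(q),\qquad q^+=q+h\bar p,\qquad p^+=\bar p-\tfrac h2f'(q^+).
\]
The frictionless map $S_h:=S_{h,0}$ is the St\"ormer--Verlet method. It preserves area, and its orbits satisfy
\begin{equation}\label{eq:verlet}
\Delta q_k:=q_{k+1}-2q_k+q_{k-1}=-h^2f'(q_k),\qquad q_{k+1}-q_{k-1}=2hp_k .
\end{equation}

\paragraph{All energies at once.}
Dividing $z$ by $a>0$ replaces $f$ by $f_a(y)=f(ay)/a^2$. Put $f_0(y)=f''(0)y^2/2$, and $f_\infty(y)=\lambda_\pm y^2/2$ for $\pm y\ge0$. For $a$ in the compact interval $[0,\infty]$, the function $f_a'(y)$ is jointly continuous and $L$-Lipschitz in $y$, and $f_a''(y)$ is jointly continuous where $y\ne0$. Hence the period and the angle of a unit vector $\zeta$ under $f_a$ are continuous in $(a,\zeta)$.

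We record three consequences. The period $T(E)$ is bounded above and away from zero, and has a limit as $E\to\infty$. Changing $z$ by a small multiple of $|z|$ changes $\theta(z)$ and $T(H(z))$ by a uniformly small amount. Finally, the usual error bound for one-step methods gives
\begin{equation}\label{eq:close}
|S_h^N(z)-\varphi_{Nh}(z)|\le Ch|z|\qquad\text{for all $z$, when $Nh$ is bounded.}
\end{equation}

\subsection{Closing every orbit}
The step-size controls how far an orbit turns, and the friction controls its energy. Together they can close it.

\begin{lemma}\label{lem:close}
There are $\rho>0$ and $N_0$ such that, for all $N\ge N_0$ and $z\ne0$, the equation
\[
S^N_{\tau/N,\gamma}(z)=z
\]
has exactly one solution $(\tau_N(z),\gamma_N(z))$ within distance $\rho$ of $(T(H(z)),0)$. This distance is $O(1/N)$, uniformly in $z$. If $f$ is real-analytic, so are $\tau_N$ and $\gamma_N$. The same equation for $f_\infty$ has at most one solution within distance $\rho/2$.
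\end{lemma}

\begin{proof}
Write $z=a\zeta$ with $|\zeta|=1$, and put $v=(\tau,\gamma)$, $v_0=(T(H(z)),0)$ and $h=\tau/N$. Let $F_N(v)=S^N_{h,\gamma}(\zeta)-\zeta$, computed for $f_a$. By~\eqref{eq:close}, $F_N(v_0)=O(1/N)$.

Consider any sequence with $N\to\infty$, $(a,\zeta)\to(\bar a,\bar\zeta)$ and $v-v_0\to0$. The discrete trajectories $(z_k)$ converge uniformly to one period $(q(t),p(t))_{0\le t\le T}$ of the flow of $f_{\bar a}$. The matrices $W_k=\partial z_k/\partial v$ satisfy $W_0=0$ and $W_{k+1}=W_k+h(A_kW_k+B_k)$. The coefficients are bounded, and at every time with $q(t)\ne0$ they converge to
\[
A=\begin{pmatrix}0&1\\-f_{\bar a}''(q)&0\end{pmatrix},\qquad
B=\begin{pmatrix}p/T&0\\-f_{\bar a}'(q)/T&-p\end{pmatrix}.
\]
Only finitely many times are excluded. By dominated convergence and Gr\"onwall's inequality, $DF_N(v)$ converges to $J(\bar a,\bar\zeta):=W(T)$, where $\dot W=AW+B$ and $W(0)=0$. The same argument shows that $J$ is continuous.

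The first column of $W(t)$ is $(t/T)(\dot q,\dot p)$, which is tangent to the energy level. The second column $Y$ satisfies $\frac{d}{dt}\bigl(f'_{\bar a}(q)Y_1+pY_2\bigr)=-p^2$, so $Y(T)$ is transverse to that level. Thus $J$ is invertible.

By compactness, there are $\rho$ and $N_0$ such that $\|J(a,\zeta)^{-1}DF_N(v)-I\|\le\frac12$ whenever $|v-v_0|\le\rho$ and $N\ge N_0$. For large $N$, the map $v\mapsto v-J^{-1}F_N(v)$ is then a contraction of this ball. This gives existence, uniqueness and the bound $O(1/N)$. Analyticity follows from the implicit function theorem. We also obtain $|v-v'|\le C|F_N(v)-F_N(v')|$ on the ball. This inequality survives the limit $a\to\infty$, which proves the last claim.
\end{proof}

\subsection{A broken resonance at infinite energy}
On a quadratic, $\gamma_N\equiv0$. We call $N$ \emph{broken} if $\gamma_N\not\equiv0$. To find broken values, we follow a cycle that passes through a fixed point $x$ at very high speed. Its other points are far away, where the curvature is $\lambda_\pm$. The cycle therefore acts as a probe of $f$ near $x$.

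\begin{lemma}\label{lem:broken}
If $f$ is not quadratic and $N$ is large, at least one of $N$ and $N+1$ is broken.
\end{lemma}

\begin{proof}
Suppose that $\gamma_N\equiv0$. For $x\in\R$ and $a>0$, let $q^{x,a}\in\R^{\Z/N\Z}$ be the positions of the closed orbit through $z=(x,a)$, and let $\eta^{x,a}=(\tau_N(z)/N)^2$. Let $a\to\infty$ with $N$ and $x$ fixed. Every limit point of $\tau_N(z)$ closes the orbit of $(0,1)$ under $f_\infty$. By the uniqueness in Lemma~\ref{lem:close},
\[
\eta^{x,a}\to\eta>0,\qquad q^{x,a}/a\to u,\qquad \Delta u+\eta f'_\infty(u)=0,\qquad u_0=0<u_1,
\]
where $\eta$ and $u$ do not depend on $x$.

\emph{Step 1: $u$ has a second zero.} Suppose instead that $u_k\ne0$ for all $k\ne0$. For $s\in\R$, define the symmetric operator $\mathcal L_s=\Delta+\eta V$ on $\R^{\Z/N\Z}$, where $V$ is diagonal with $V_0=s$ and $V_k=f''_\infty(u_k)$ for $k\neq0$. Since $u_0=0$, we have $\mathcal L_su=0$ for every $s$.

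Fix $x\ne x'$ and let $s=\frac{f'(x')-f'(x)}{x'-x}$. Put $\xi=q^{x',a}-q^{x,a}$ and $\delta=a(\eta^{x',a}-\eta^{x,a})$. Subtracting the two instances of~\eqref{eq:verlet} gives
\[
\Delta\xi+\eta^{x,a}V^a\xi=-\delta\,\frac{f'(q^{x',a})}{a},\qquad
\xi_1-\xi_{-1}=\frac{2\delta}{\sqrt{\eta^{x,a}}+\sqrt{\eta^{x',a}}},
\]
where $V^a_k$ is the mean of $f''$ between $q_k^{x,a}$ and $q_k^{x',a}$. As $a\to\infty$, $V^a\to V$. Normalize the nonzero vector $(\xi,\delta)$ to length one and take a limit point $(\bar\xi,\bar\delta)$. Then
\[
\mathcal L_s\bar\xi=-\bar\delta f'_\infty(u),\qquad \bar\xi_1-\bar\xi_{-1}=\bar\delta/\sqrt\eta .
\]
Pair the first equation with $u$. Since $\langle u,f_\infty'(u)\rangle>0$, we get $\bar\delta=0$. So $\bar\xi\ne0$, $\mathcal L_s\bar\xi=0$ and $\bar\xi_1=\bar\xi_{-1}$. Moreover $\bar\xi_0\ne0$: otherwise the equation at $k=0$ gives $\bar\xi_1=0$, and the recurrence gives $\bar\xi=0$.

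Any other secant slope $s'$ of $f'$ yields a vector $\bar\xi'$ in the same way. By symmetry,
\[
0=\langle\mathcal L_s\bar\xi,\bar\xi'\rangle-\langle\bar\xi,\mathcal L_{s'}\bar\xi'\rangle=\eta\,(s-s')\,\bar\xi_0\bar\xi_0' .
\]
Thus all secant slopes of $f'$ agree and $f$ is quadratic, a contradiction.

\emph{Step 2: this cannot happen twice in a row.} For large $N$, the orbit $u$ is close, in position and velocity, to one period of the flow of $f_\infty$. It therefore consists of one positive arc and one negative arc. By Step~1 the arcs are separated by a zero $u_m=0$ with $0<m<N$. Each arc is a Dirichlet eigenvector of $\Delta$ of constant sign, so with $n=N-m$,
\[
\eta\lambda_+=4\sin^2\frac{\pi}{2m},\qquad \eta\lambda_-=4\sin^2\frac{\pi}{2n}.
\]
If $\gamma_{N+1}\equiv0$ too, we obtain $(m',n')$ with $m'+n'=N+1$ and the same ratio $\lambda_+/\lambda_-$ of squared sines. Equality of the ratios forces $m'-m$ and $n'-n$ to be both positive, both zero or both negative. Their sum cannot be $1$.
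\end{proof}

If $\gamma_N(z)\ne0$, we have a non-constant cycle of \HB{} whose momentum $\beta$ is close to $1$ but different from $1$. Read backwards, a cycle with parameters $(\beta,\eta)$ is a cycle with parameters $(1/\beta,\eta/\beta)$. We have therefore proved the following.

\begin{tcolorbox}
\begin{proposition}\label{prop:cycles}
Let $f$ satisfy~\eqref{eq:A} and not be quadratic. Then \HB{} has non-constant cycles on $f$ with constant momentum $\beta\in(0,1)$ and arbitrarily small constant step-size $\eta>0$.
\end{proposition}
\end{tcolorbox}

\section{Global convergence holds only on quadratics}\label{sec:main}
A cycle is a special trajectory for special parameters. We now treat the actual algorithm, with increasing momentum and a start from rest.

\subsection{A rigidity theorem}
Call $f:\R\to\R$ \emph{admissible} if it is real-analytic, $0<\mu\le f''\le L$, and $\int_\R|f'''|<\infty$. The last condition holds, for instance, when $f'''$ changes sign finitely often. Admissible functions satisfy~\eqref{eq:A}. Call $f$ \emph{isochronous} if $T(E)$ is constant.

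\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $f$ be admissible and not quadratic. Then there are arbitrarily small $h>0$ with the following property. There is $\delta>0$ such that, for every schedule with
\[
\limsup_{k\to\infty}\bigl(|\beta_k-1|+|\eta_k-h^2|\bigr)<\delta,
\]
there is an unbounded set of points $x$ for which \HB, started from rest at $x$, satisfies $\limsup_k f(q_k)>f^*$.

If $f$ is not isochronous, every sufficiently small $h$ outside a countable set has this property.
\end{theorem}
\end{tcolorbox}

We make some comments before the proof.
\begin{itemize}[leftmargin=0.5cm]
\item The theorem covers \HBr{} for every $r>0$, Nesterov's momentum $\frac{k-1}{k+2}$ with a constant step-size, and all constant momenta close enough to $1$.
\item Together with~\cite[Theorem~1]{orvieto}, it shows that for admissible $f$ and $r\ge2$ the following are equivalent: (i) $f$ is quadratic; (ii) \HBr{} has rate $O(1/k^2)$ from every starting point for all $h^2<4/L$; (iii) \HBr{} converges from every starting point for all sufficiently small $h$.
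\item Comparing the periods at zero and infinite energy shows that $f$ is not isochronous if $2f''(0)^{-1/2}\ne\lambda_+^{-1/2}+\lambda_-^{-1/2}$. This holds for every one-dimensional ridge logistic regression with nonzero data.
\item Let $\ell:\R^m\to\R$ be an analytic convex loss with Lipschitz gradient, whose third derivative along each line is integrable. If $\ell$ is not quadratic, it is not quadratic on some line. Taking $A$ with one nonzero column, we get in every dimension a linear model $\ell(Aq+b)+\frac\mu2|q|^2$ on which (iii) fails.
\end{itemize}

\subsection{Proof of the theorem}
We need two lemmata. The first says that faster and slower rotation occur on the two sides of some energy level $E_*$, and that the faster side extends to infinity, up to the orientation of $\theta$. For isochronous potentials this difference in speed is created by the discretization itself.

Given $t\in\R$, call a pair $(h,N)$ \emph{tuned}, and define $\sigma$, as follows:
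\[
\begin{array}{lll}
|Nh-t|\le2h, & \sigma:=1, & \text{if $f$ is not isochronous;}\\[1mm]
|Nh/T-1+th^2|\le h^3,\quad & \sigma:=h^2,\quad & \text{if $f$ is isochronous.}
\end{array}
\]
In the coordinates $(\theta,E)$, write $P:=S_h^N$ as $(\theta,E)\mapsto(\theta+D,\,E+G)$. By~\eqref{eq:close}, we may take for $D$ the continuous real function that is uniformly close to $Nh/T(E)-1$.

\begin{lemma}\label{lem:twist}
Let $f$ be admissible and not quadratic. After replacing $\theta$ by $-\theta$ if necessary, there are $t$, $E_*>0$ and an analytic function $w$ on $(0,\infty)$ with
\[
w(E_*)=0,\qquad w'(E_*)>0,\qquad \inf_{E\ge E_*+b}w(E)>0\quad\text{for all }b>0,
\]
such that, as $h\to0$ through tuned pairs,
\[
D=\sigma w(E)+o(\sigma),\qquad G=o(\sigma).
\]
Both estimates hold in $C^1$ on compact ranges of $E>0$. The first also holds uniformly for $E\ge E_*$.
\end{lemma}

\begin{proof}
Let $m$ be any non-constant analytic function on $(0,\infty)$ with a finite limit at infinity. It has countably many critical values, so it attains a regular value $y$ different from that limit. Let $E_*$ be the largest solution of $m(E)=y$. Then one of the functions $\pm(m-y)$ has the properties required of $w$.

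If $f$ is not isochronous, apply this to $m=1/T$, and take $t=1/y$ and $w=\pm(t/T-1)$. The map $P$ converges to $\varphi_t$ in $C^1$ on compact sets, and~\eqref{eq:close} gives the uniform estimate. Assume from now on that $f$ is isochronous and that $Nh=T+O(h^2)$.

\emph{Bounded energies.} On compact sets and in $C^1$, the map $P$ agrees up to $O(h^4)$ with the time-$Nh$ flow of the modified Hamiltonian $H+h^2H_2$, where $H_2=\frac1{12}f''p^2-\frac1{24}f'^2$ \cite[Ch.~IX]{hlw}. Let $K(E)$ be the time average of $f'(q)^2$ over the orbit of energy $E$. Integration by parts shows that $f''p^2$ has the same average, so $H_2$ has average $K/24$. Since $\varphi_T$ is the identity, variation of constants gives
\begin{equation}\label{eq:second}
D=Nh/T-1+h^2m(E)+O(h^4),\qquad G=O(h^4),\qquad m:=K'/24 .
\end{equation}

The function $m$ is not constant. Indeed, the orbit encloses area $TE$, so $p^2$ has average $E$. Wirtinger's inequality for $p$ gives $K(E)\ge(2\pi/T)^2E$, with equality only for a sinusoidal orbit. As $f$ is not quadratic, the inequality is strict for large $E$. But $K(E)/E\to f''(0)=(2\pi/T)^2$ as $E\to0$.

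\emph{Large energies.} We claim that there is a constant $m_\infty$ such that
\begin{equation}\label{eq:infty}
h^{-2}(D-Nh/T+1)\to m_\infty\qquad\text{as $h\to0$ and $E\to\infty$ jointly.}
\end{equation}
Rescale the initial state to a unit vector, so that the potential is $f_a$ with $a\to\infty$. Let $\theta_a$ be its angle function. The maps $(\theta,E)\mapsto\varphi_{\theta T}(0,\sqrt{2E})$ for $f_a$ have Jacobian determinant $\pm T$. They converge locally in $C^1$, by the dominated convergence argument of Lemma~\ref{lem:close}. Hence $\nabla\theta_a\to\nabla\theta_\infty$ locally uniformly on $\R^2\setminus\{0\}$. Since $\theta_\infty$ is constant on rays, $\partial_p\theta_\infty=0$ on $\{q=0\}$.

The exact flow advances $\theta_a$ at the constant speed $1/T$. So, along the discrete orbit $(z_k)$,
\[
D-Nh/T+1=\sum_{k<N}\bigl[\theta_a(S_hz_k)-\theta_a(\varphi_hz_k)\bigr].
\]
Taylor's formula and the error formula for the trapezoidal rule give the two components of $S_hz_k-\varphi_hz_k$:
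\[
\int_0^h\frac{(h-s)^2}{2}\,f_a''\,p\,ds,\qquad
\int_0^h\frac{s(h-s)}{2}\bigl(f_a''f_a'-f_a'''p^2\bigr)\,ds+O(h^4).
\]
Here the integrals follow the exact flow from $z_k$. Apply the mean value theorem to $\theta_a$. After division by $h^2$, the terms without $f_a'''$ are Riemann sums that converge to
\[
m_\infty:=\int_0^T\Bigl(\tfrac16\,\partial_q\theta_\infty\,f_\infty''\,p+\tfrac1{12}\,\partial_p\theta_\infty\,f_\infty''f_\infty'\Bigr)ds .
\]
By homogeneity, this integral is the same for all orbits of $f_\infty$.

For the remaining terms, note that the $N$ short exact arcs pass through each position $O(1)$ times in total. To see this, discard the $O(1)$ steps near turning points at which $|p_k|\le Ch$. The other steps form $O(1)$ monotone runs, in which the $k$th arc moves monotonically from $q_k$ to $q_{k+1}+O(h^3)$ and $|q_{k+1}-q_k|\ge h^2$. Changing variables from time to position, we see that for any fixed $\epsilon>0$ the terms with $f_a'''$, divided by $h^2$, are at most
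\[
C\sup_{|q|\le2\epsilon}|\partial_p\theta_a|\int_\R|f'''|+C\int_{|y|>\epsilon a}|f'''(y)|\,dy ,
\]
where the supremum is over a fixed annulus. Letting $a\to\infty$ and then $\epsilon\to0$ proves~\eqref{eq:infty}.

By~\eqref{eq:second} and~\eqref{eq:infty}, $m(E)\to m_\infty$, and $D=Nh/T-1+h^2m(E)+o(h^2)$ uniformly for $E$ bounded away from zero. Choose $y$ as in the first paragraph, and take $t=y$ and $w=\pm(m-t)$.
\end{proof}

The second lemma is topological. In it, $\theta_n(x)$ stands for the phase of the trajectory from $x$, measured against a resonant clock. Some phases gain energy and cannot be local maxima. Others lose energy and cannot be local minima. A continuous family of trajectories cannot then all fall behind the clock.

\begin{lemma}\label{lem:trap}
Let $\theta_n:[X,\infty)\to\R$, $n\ge0$, be continuous, with $\theta_1>\theta_0$. Call $n$ \emph{safe} for $x$ if $\theta_j(x)>\theta_i(x)-2$ for all $i\le j\le n$. Let $\alpha-1<\alpha'<\alpha$, and assume:
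\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item if $n\ge1$ is safe and $\theta_n\in\alpha+\Z$, then $\max(\theta_{n-1},\theta_{n+1})>\theta_n$;
\item if $n\ge1$ is safe and $\theta_n\in\alpha'+\Z$, then $\min(\theta_{n-1},\theta_{n+1})<\theta_n$;
\item $\sup\{\theta_n(x):\theta_0(x)<\dots<\theta_n(x)\}\to\infty$ as $x\to\infty$.
\end{enumerate}
Then there are arbitrarily large $x$ for which every $n$ is safe.
\end{lemma}

\begin{proof}
Otherwise, after increasing $X$, every $x$ has an unsafe index. Put $M_n=\max_{i\le n}\theta_i$ and $J_n=\lfloor M_n-\alpha\rfloor$. Let $\nu(x)$ be the first $n$ with $\theta_n<\alpha'+J_n$. For $n<\nu$ we have $\theta_n>M_n-2$, so all these indices are safe, and $\nu$ is finite. We show that $J(x):=J_{\nu(x)}(x)$ is locally constant.

Fix $x$ and write $\nu=\nu(x)$. The maximum $M_\nu$ is attained neither at $0$ nor at $\nu$. By (a), $M_\nu\notin\alpha+\Z$. So for $x'$ near $x$ we have $J_\nu(x')=J(x)$ and $\nu(x')\le\nu$. It remains to consider sequences $x'\to x$ with $\nu(x')=n$ for a fixed $n<\nu$. The floor function is upper semicontinuous, so eventually
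\[
\theta_n(x')<\alpha'+J_n(x')\le\alpha'+J_n(x)\le\theta_n(x).
\]
The two ends have the same limit. Hence $\theta_n(x)=\alpha'+J_n(x)$, and eventually $J_n(x')=J_n(x)$. At $x$ we now have $\theta_n<M_n$, so $J_{n-1}=J_n$ and $\theta_{n-1}\ge\theta_n$. By (b), $\theta_{n+1}<\theta_n$. Thus $\nu=n+1$ and $J(x)=J_n(x)=J(x')$.

So $J$ is constant on $[X,\infty)$. But $\nu$ comes after any initial increasing run, and (c) gives $J(x)\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: choice of the step-size.} For each broken $N$, fix a ray from the origin on which $\gamma_N$ is not identically zero. By analyticity, $\gamma_N$ has countably many zeros $z$ on this ray. Let $\mathcal E$ be the countable set of all the resulting values $\tau_N(z)/N$.

We take a tuned pair $(h,N)$ with $h$ small, $h\notin\mathcal E$ and $N$ broken. For each large $N$ the tuned values of $h$ contain an interval, so by Lemma~\ref{lem:broken} such pairs exist with $h$ arbitrarily small. If $f$ is not isochronous, every small $h$ is tuned with two consecutive integers, so every small $h\notin\mathcal E$ qualifies.

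Choose $b,c>0$, independently of $h$, such that $E_*>3b$, $w'>0$ on $[E_*-3b,E_*+b]$, and $|w(E)|\ge4c$ whenever $E\ge E_*-3b$ and $|E-E_*|\ge b$. For small $h$, Lemma~\ref{lem:twist} gives
\begin{equation}\label{eq:band}
\begin{aligned}
&D\ge2c\sigma &&\text{for } E\ge E_*+b,\\
&\partial_ED>0 &&\text{for } E_*-3b\le E\le E_*+b,\\
&D\le-2c\sigma\ \text{ and }\ |G|\le bc\sigma/8 &&\text{for } E_*-3b\le E\le E_*-b.
\end{aligned}
\end{equation}
Also $H(Pz)=(1+O(h))H(z)$ for all $z$, by~\eqref{eq:close}.

\emph{Step 2: a phase that gains energy and a phase that loses it.} By~\eqref{eq:band}, the zeros of $D$ in $\{E\ge E_*-3b\}$ form a closed curve $\Gamma=\{E=e(\theta)\}$, with $e=E_*+o(1)$. In this region $D$ is positive outside $\Gamma$ and negative inside. The image $P(\Gamma)$ is the graph of $e^+(\theta)=e(\theta)+G(\theta,e(\theta))$.

Suppose that $e^+\equiv e$. Then $P$ fixes $\Gamma$ pointwise. On $\Gamma$ we have $|Nh-T(E)|<\rho$, so Lemma~\ref{lem:close} gives $\gamma_N=0$ and $\tau_N=Nh$ there. Since $\Gamma$ meets every ray, $h\in\mathcal E$, a contradiction.

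The two curves enclose the same area, so $e^+-e$ takes both signs. Choose $\alpha-1<\alpha'<\alpha$ with $e^+(\alpha)>e(\alpha)$ and $e^+(\alpha')<e(\alpha')$. For $z=(\theta,E)$ with $E\ge E_*-2b$, the number $D(z)$ has the sign of $E-e(\theta)$. The number $D(P^{-1}z)$ has the sign of $E-e^+(\theta)$, because $P$ maps the outside of $\Gamma$ to the outside of $P(\Gamma)$. Consequently there is $\epsilon>0$ such that, for $E\ge E_*-2b$,
\begin{equation}\label{eq:margin}
\begin{aligned}
\max\{D(z),-D(P^{-1}z)\}&\ge\epsilon&&\text{if }\theta=\alpha,\\
\max\{-D(z),D(P^{-1}z)\}&\ge\epsilon&&\text{if }\theta=\alpha'.
\end{aligned}
\end{equation}
The margin is uniform by compactness for bounded $E$, and by~\eqref{eq:band} for large $E$.

\emph{Step 3: trajectories from rest.} Now fix $h$. For a large $k_0$, let $z_n(x)$ be the state $(q_k,p_k)$ at time $k=k_0+nN$ of \HB{} started from rest at $x>0$. Let $E_n=H(z_n)$. These states are nonzero, because the steps with $k\ge2$ are invertible and fix the origin.

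If $\delta$ is small and $k_0$ is large, then $|z_{n+1}-Pz_n|\le C\delta|z_n|$, with $C$ independent of $n$ and $x$. Choose a continuous real lift $\theta_0(x)$ of the angle of $z_0(x)$. Inductively, let $\theta_{n+1}$ be the lift of the angle of $z_{n+1}$ that is close to $\theta_n+D(z_n)$. The map $P$ is bi-Lipschitz, and $\theta$ and $D$ are uniformly continuous in relative distance. Hence, for small $\delta$,
\begin{equation}\label{eq:errors}
|\theta_{n+1}-\theta_n-D(z_n)|<\min(\epsilon,c\sigma),\qquad |\theta_n-\theta_{n-1}-D(P^{-1}z_n)|<\epsilon .
\end{equation}
We may also assume that $|E_{n+1}-E_n|\le bc\sigma/4$ whenever $E_n\in[E_*-3b,E_*-b]$.

As $x\to\infty$, $z_0(x)/x$ converges to the corresponding state of \HB{} on $f_\infty$, which is nonzero. So $\theta_0(x)$ stays bounded, and $E_n(x)\to\infty$ for each fixed $n$. Choose $X$ with $E_0>E_*+b$ on $[X,\infty)$. As long as $E_n\ge E_*+b$, the phase increases by at least $c\sigma$ per block. This gives $\theta_1>\theta_0$ and hypothesis~(c) of Lemma~\ref{lem:trap}.

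Next we show that $E_n>E_*-2b$ for every safe $n$. Let $j$ be the first index with $E_j\le E_*-2b$, and let $i<j$ be the last index with $E_i>E_*-b$. For small $h$ and $\delta$ we have $E_{i+1}\ge E_*-3b/2$. The descent from $E_{i+1}$ to $E_j$ takes at least $2/(c\sigma)$ blocks, each of which lowers the phase by at least $c\sigma$. So $\theta_j\le\theta_{i+1}-2$, and no index $n\ge j$ is safe.

Hypotheses (a) and (b) now follow from~\eqref{eq:margin} and~\eqref{eq:errors}. Lemma~\ref{lem:trap} gives arbitrarily large $x$ for which $E_n>E_*-2b>0$ for all $n$. For these $x$, $q_k$ does not converge to $0$, and so $\limsup f(q_k)>f^*$.
\end{proof}

\section{Heavy-ball on logistic regression}\label{sec:logistic}

\subsection{Divergence for every step-size}
Without strong convexity, the period grows with the energy. We can then slow the resonant clock down over time, and a trapped trajectory is carried to infinity.

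Call a convex function $f\in C^1(\R)$ with minimizer $0$ \emph{asymptotically linear} if $|f'(q)|\ge\mu\min(|q|,1)$ for some $\mu>0$, and there are $s_\pm>0$ such that $f(q)-s_\pm|q|$ is bounded for $\pm q\ge0$. Up to translation, this includes one-dimensional logistic regression on any data for which the minimizer exists and is unique. It also includes the Huber loss, $\log\cosh q$ and $\sqrt{1+q^2}$.

\begin{tcolorbox}
\begin{theorem}\label{thm:div}
Let $f$ be asymptotically linear and let $h>0$ be arbitrary. Suppose that $0\le1-\beta_k=O(1/k)$ and $0<\eta_k=h^2+O(1/k)$. Then there is an unbounded set of points $x$ for which \HB, started from rest at $x$, satisfies
\[
\limsup_{k\to\infty}\frac{f(q_k)-f^*}{k}>0 .
\]
\end{theorem}
\end{tcolorbox}

For example, on $\log(1+e^q)+\log(1+e^{-q})$, removing the gradient extrapolation from Nesterov's method turns a global $O(1/k^2)$ guarantee into linear growth along some trajectories, however small the step-size is.

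\begin{proof}
Replacing $f$ by $h^2f$, we assume $h=1$. Interpolate $(q_k)$ linearly in time, and call the stretches between its zeros \emph{arcs}. For $x>0$ every zero is a strict sign change, since $q_k=0$ implies $q_{k+1}=-\beta_kq_{k-1}\ne0$.

\emph{Step 1: rough estimates.} Call a time interval \emph{calm} if on it $\eta_k\in[\frac12,2]$ and $\prod\beta_k\ge\frac12$. Let $\omega_k\in[1,2]$ be the partial products of $1/\beta_k$ over such an interval. Then
\[
\omega_k(q_{k+1}-q_k)-\omega_{k-1}(q_k-q_{k-1})=-\omega_k\eta_kf'(q_k).
\]
So, in a clock that gives the $k$th step the length $1/\omega_k$, the function $|q|$ is concave on each arc. Its slope drops by between $|f'(q_k)|/2$ and $4|f'(q_k)|$ at each step.

Consider a calm part of an arc, of length $\ell$, on which $|q|$ has maximum $M$. By concavity, on its middle third $|q|\ge cM$ and the slopes are at most $CM/\ell$ in absolute value. Summing the drops gives $\ell\min(M,1)\le CM/\ell$, unless $\ell$ is bounded. In both cases
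\begin{equation}\label{eq:arc}
\ell^2\le C(1+M).
\end{equation}

On an infinite arc, $|q_k|$ would eventually stop increasing and would then be nonincreasing. This contradicts~\eqref{eq:arc}, since there are arbitrarily long calm intervals. So there are infinitely many zeros $t_0(x)<t_1(x)<\cdots$, and each is continuous in $x$. Put $\ell_j=t_j-t_{j-1}$. Let $s_j\in\{s_+,s_-\}$ be the asymptotic slope on the side of this arc.

Let $v$ be the speed $|q_{k+1}-q_k|$ at a zero $t_j\in[k,k+1)$, and suppose that $[t_j-\Lambda-2,t_j+\Lambda+2]$ is calm. Each of the two adjacent arcs has a length $\ell$ with
\begin{equation}\label{eq:speed}
\min(\ell,\Lambda)\le C(1+v),\qquad \ell\ge\min(\Lambda,cv).
\end{equation}
The first bound is~\eqref{eq:arc} with $M\le Cv\min(\ell,\Lambda)$. The second holds, for $v$ larger than a constant, because $f'$ is bounded. We only use it for large $v$.

\emph{Step 2: the clock.} Fix $\kappa\in(0,\frac12)$ with $(s_++s_-)(1-2\kappa)>\max(s_+,s_-)$. For a small $\epsilon>0$ and a large $R$, define the integers
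\[
n_j=\Bigl\lceil\frac{R+\epsilon j}{s_j}\Bigr\rceil,\qquad \Theta_j=\lceil R^2/\epsilon\rceil+n_1+\dots+n_j,
\]
and put $\theta_j=t_j-\Theta_j$. In Steps 2 and 3, constants do not depend on $\epsilon$ or $R$. We have
\begin{equation}\label{eq:clock}
\Theta_j\ge cn_j^2/\epsilon,\qquad |s_{j+1}n_{j+1}-s_jn_j|\le\max(s_+,s_-)+\epsilon .
\end{equation}

The increments of $q_k$ are $O(k)$, so $t_0\to\infty$ as $x\to\infty$. By~\eqref{eq:speed} with arbitrary fixed $\Lambda$, the speed at $t_0$ tends to infinity, and hence so does $\ell_1$. For large $x$ we therefore have $\theta_1>\theta_0\ge2$, and hypothesis (c) of Lemma~\ref{lem:trap} holds. At every safe index $j$, $t_j\ge\Theta_j$.

\emph{Step 3: the energy gained at a zero.} We verify (a) and (b) with $\alpha=\kappa$ and $\alpha'=-\kappa$. Suppose that one of them fails at a safe index $j$. Write $n=n_j$ and $t_j=k+\phi$, where $\phi=\kappa$ in case (a) and $\phi=1-\kappa$ in case (b). In case (a), $\ell_j\ge n_j$ and $\ell_{j+1}\le n_{j+1}$. In case (b) both inequalities are reversed.

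Apply~\eqref{eq:speed} with $\Lambda$ a large constant multiple of $n$. This window is calm by~\eqref{eq:clock}. We find that $v$, $\ell_j$ and $\ell_{j+1}$ all lie between $cn$ and $Cn$.

Suppose that the arc after $t_j$ is positive, with positive iterates $q_{k+1},\dots,q_{k+m}$; the other sign is symmetric. Its maximum is at least $cn^2$, and $q_{k+1}\ge\kappa v$. By concavity, $q_{k+i}\ge cn\min(i,m-i)$. The function $s_+-f'$ is nonnegative, nonincreasing and integrable on $[0,\infty)$, so
\[
\sum_{i=1}^{m-1}\bigl(s_+-f'(q_{k+i})\bigr)\le\frac Cn\int_0^\infty(s_+-f')=O(1/n).
\]
On the arc the increments are $O(n)$, while $1-\beta$ and $|\eta-1|$ are $O(\epsilon/n^2)$. Hence $\sum_{i<m}|\Delta q_{k+i}+s_+|=O(\epsilon+1/n)$. The term $i=m$ is $O(1)$ and affects only the last step. Summing twice, we obtain
\[
q(t_j+y)=vy-\frac{s_{j+1}}2(y+\phi)(y+\phi-1)+O(1+\epsilon n),\qquad 0\le y\le\ell_{j+1}.
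\]
Set $y=\ell_{j+1}$ and divide by it. Then repeat the argument backwards in time, which replaces $\phi$ by $1-\phi$. Up to errors $O(\epsilon+1/R)$, this gives
\[
s_{j+1}\ell_{j+1}=2v+s_{j+1}(1-2\phi),\qquad s_j\ell_j=2v-s_j(1-2\phi).
\]
Subtracting,
\[
s_{j+1}\ell_{j+1}-s_j\ell_j=(s_++s_-)(1-2\phi)+O(\epsilon+1/R).
\]
Take $\epsilon$ small and $R$ large. By~\eqref{eq:clock} and the choice of $\kappa$, the number $s_{j+1}(\ell_{j+1}-n_{j+1})-s_j(\ell_j-n_j)$ is positive in case (a) and negative in case (b). Both are contradictions.

\emph{Step 4: growth.} Lemma~\ref{lem:trap} gives arbitrarily large $x$ with $t_j\ge\Theta_j\ge c_1^2j^2$ for all $j$, where $c_1>0$. Then $\sqrt{t_j}-\sqrt{t_{j-1}}\ge c_1/2$ for infinitely many $j$, and for these $\ell_j\ge\frac{c_1}2\sqrt{t_j}$. For large $j$, the final part of this arc of length $\frac{c_1}2\sqrt{t_j}$ is calm. By~\eqref{eq:arc}, $|q|$ reaches a fixed multiple of $t_j$ there. Since $f$ grows linearly, the theorem follows.
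\end{proof}

\subsection{Attracting cycles in every dimension}\label{sec:ridge}
Theorems~\ref{thm:main} and~\ref{thm:div} concern one dimension, and they do not say that the bad initializations have positive measure. For ridge logistic regression we can remove both restrictions if we allow an initial velocity. That is, we choose $(q_1,q_2)$ freely and run the recursion for $k\ge2$. The Lyapunov argument of~\cite{orvieto} covers all such initializations on quadratics. Absorbing the labels into nonzero data vectors $a_1,\dots,a_m\in\R^d$, let
\[
f(q)=\frac\mu2|q|^2+\psi(q),\qquad \psi(q)=\sum_{i=1}^m\log\bigl(1+e^{\langle a_i,q\rangle}\bigr),\qquad \mu>0 .
\]

\begin{tcolorbox}
\begin{theorem}\label{thm:ridge}
Let $r>2$, $N\ge3$ and $h_N=\frac2{\sqrt\mu}\sin\frac\pi N$. For every $h<h_N$ close enough to $h_N$, there are a non-constant $N$-periodic sequence $(\bar q_k)$ and a nonempty open set of pairs $(q_1,q_2)$ from which \HBr{} satisfies $q_k-\bar q_k\to0$.
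\end{theorem}
\end{tcolorbox}

\begin{proof}
\emph{Step 1: a frictionless cycle.} On $(\R^d)^{\Z/N\Z}$, let $\Pi$ be the orthogonal projection onto the Fourier modes $\pm1$. On its range, $\mathcal A=-h^{-2}\Delta-\mu$ acts as multiplication by $\epsilon=\mu(h_N^2/h^2-1)>0$. The other eigenvalues stay away from zero, so $\epsilon\mathcal A^{-1}=\Pi+O(\epsilon)$ as $h\uparrow h_N$.

For $s\in[0,1]^{N\times m}$, put $g(s)_k=\sum_is_{ki}a_i$. Choose $s$ maximizing $|\Pi g(s)|^2$, and let $u=\Pi g(s)$. Changing one entry $s_{ki}$ by $t$ changes this quantity by $2t\langle a_i,u_k\rangle+2t^2|a_i|^2/N$. Therefore $s_{ki}\in\{0,1\}$ and
\[
(2s_{ki}-1)\langle a_i,u_k\rangle\ge|a_i|^2/N\qquad\text{for all }k,i.
\]
In particular $u\ne0$. For $y$ in a small fixed ball around $u$, we get $\nabla\psi(y_k/\epsilon)=g(s)_k+O(e^{-c/\epsilon})$ and $\nabla^2\psi(y_k/\epsilon)=O(e^{-c/\epsilon})$. So the map $y\mapsto\epsilon\mathcal A^{-1}\nabla\psi(y/\epsilon)=u+O(\epsilon)$ sends the ball into itself, and it has a fixed point $y$. The sequence $\bar q=y/\epsilon$ is non-constant and satisfies $\Delta\bar q=-h^2\nabla f(\bar q)$.

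\emph{Step 2: a local invariant.} Put $z_n=(q_{nN-1},q_{nN})$. For \HBr{} we have $z_{n+1}=P(z_n,1/n)$, where $P$ is smooth and $P(\cdot,0)$ consists of $N$ Verlet steps. The point $z^*=(\bar q_{-1},\bar q_0)$ is fixed by $P(\cdot,0)$. Let $M=D_zP(z^*,0)$.

Since the Hessian is symmetric, the $k$th step multiplies the symplectic form $\Omega=dq_{k-1}\wedge dq_k$ by $\beta_k$. For $\psi=0$, a Verlet step is symplectically conjugate to a rotation by the angle $\omega=2\arcsin(h\sqrt\mu/2)$ in each coordinate plane, and the conjugacy stays bounded as $h\uparrow h_N$. So $M$ is within $O(e^{-c/\epsilon})$ of a rotation by $N\omega$, where $|\sin N\omega|\ge c\epsilon$. For small $\epsilon$, the quadratic form $\Omega(y,My)$ is therefore definite. In particular, $I-M$ is invertible. Fix such an $h$.

\emph{Step 3: attraction.} Matching powers of $1/n$ and inverting $I-M$ twice gives $\hat z_n=z^*+z^{(1)}/n+z^{(2)}/n^2$ with $P(\hat z_n,1/n)=\hat z_{n+1}+O(n^{-3})$. Write $D_zP(\hat z_n,1/n)=\rho_nM_n$, where $M_n$ is symplectic and
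\[
\rho_n=\prod_{k=nN}^{nN+N-1}\beta_k^{1/2}=1-\frac r{2n}+O(n^{-2}).
\]
The matrix $M_n$ is a smooth function of $1/n$, so $M_n\to M$ and $M_{n+1}-M_n=O(n^{-2})$. For large $n$, $\|y\|_n=|\Omega(y,M_ny)|^{1/2}$ is a norm, and $M_n$ preserves it. Thus $e_n=\|z_n-\hat z_n\|_n$ satisfies, while it is small,
\[
e_{n+1}\le\Bigl(1-\frac r{2n}+\frac C{n^2}\Bigr)e_n+Ce_n^2+\frac C{n^3}.
\]
Choose $1<b<\min(2,r/2)$. For $n\ge n_0$, the bound $e_n\le n^{-b}$ implies $e_{n+1}\le(n+1)^{-b}$. So $z_n\to z^*$ for all $z_{n_0}$ in an open ball, and then $q_k-\bar q_k\to0$. The steps with $k\ge2$ are homeomorphisms of $\R^{2d}$, so this ball pulls back to a nonempty open set of pairs $(q_1,q_2)$.
\end{proof}

\section{Conclusion}
The St\"ormer--Verlet invariant explains why Heavy-ball with increasing momentum is globally accelerated on quadratics. Among admissible functions on the line, global convergence for all small step-sizes holds for no other objective, so no choice of Lyapunov function can extend that guarantee. Every non-quadratic potential has resonances that supply energy, and the vanishing friction eventually fails to remove it. Logistic regression is already a counterexample.

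Two questions remain open. We have not proved rigidity for a general fixed objective in dimension $d\ge2$. We also do not know whether the starting points in Theorems~\ref{thm:main} and~\ref{thm:div} form a set of positive measure.

\end{document}
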